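# When Must an Auditor Read the Code?

Claude

*Autonomous unpublished manuscript*

### Separating the Top Two Levels of Outcome Indistinguishability

**Abstract.** A predictor is outcome indistinguishable if an auditor cannot tell outcomes simulated from its predictions from real ones. Dwork, Kim, Reingold, Rothblum and Yona showed that this requirement becomes harder to meet when the auditor may query the predictor. We ask whether it becomes harder again when the auditor may read the code, even if the auditor who only queries is given any polynomial amount of time.

It does, assuming one-way functions. We construct an efficiently sampleable Nature for which some polynomial-size predictor fools every polynomial-time auditor with oracle access, up to negligible advantage. Yet a single polynomial-time auditor with code access refutes *every* polynomial-size predictor. No obfuscation, retraining or change of model helps, even for a designer who knows all of Nature's secrets.

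Two converses locate the phenomenon. One-way functions are necessary for such a separation. And if the auditor can afford to rerun the algorithm that learned the predictor, then access to the code is worth essentially no more than access to sampled predictions.

## 1 Introduction

A vendor sells a risk score, and a regulator wants to know whether its numbers can be trusted. The vendor offers to answer any query about any real or imaginary individual, but declines to hand over the program. Does the regulator lose anything by accepting?

Outcome Indistinguishability (OI), introduced by Dwork, Kim, Reingold, Rothblum and Yona [DKR+21], gives a setting for this question. A predictor defines a way to simulate outcomes, and it is OI if no auditor in a given class can tell these from the outcomes produced by Nature. There are four levels, according to whether the auditor sees no predictions, the predictions for sampled individuals, an oracle for the predictor, or its code.

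Dwork et al. prove that the step from samples to an oracle can greatly increase the complexity of passing an audit, and they offer this as a reason to grant auditors oracle access. Their lower bounds apply equally to the two upper levels. They do not show whether the last step, from the oracle to the code, adds anything.

### 1.1 Isolating the Value of the Code

**Basic notation.** Nature is a distribution $\mathcal D^*$ over pairs $(i,o)$, with an individual $i\in\{0,1\}^d$ and an outcome $o\in\{0,1\}$. We write $p^*_i=\Pr[o=1\mid i]$. A predictor $p$ assigns a number $p_i\in[0,1]$ to each individual. The distribution $\mathcal D(p)$ draws $i$ as Nature does and then draws $o\sim\mathrm{Ber}(p_i)$. An auditor, or *distinguisher*, tries to tell $\mathcal D^*$ from $\mathcal D(p)$.

**A fair comparison.** An auditor who reads the code must have time to do so. Accordingly, the code-access distinguishers of [DKR+21] may be larger than the predictor, while their oracle-access distinguishers have a size fixed in advance. A gap between these classes could be due to running time alone. We remove this difference by allowing distinguishers at every level any polynomial amount of time and historical data.

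We also set aside the mistakes of any particular vendor. A careless program might reveal something that its oracle conceals, but the vendor could obfuscate it, or replace it by a program that makes entirely different predictions. The question we study is therefore about Nature.

> *If some efficient predictor passes every efficient audit by queries, must some efficient predictor pass every efficient audit of its code?*

### 1.2 Our Contributions

1. We answer the question negatively, assuming only one-way functions.
2. We show that this assumption is necessary for the separation we obtain.
3. We show that the upper three levels coincide for predictors that the auditor can retrain.

**The separation.** Our main result is the following.

**Theorem 1 (Informal).** *If one-way functions exist, there is an efficiently sampleable Nature with both of these properties.*

- *Some polynomial-size predictor leaves every polynomial-time oracle-access distinguisher with negligible advantage.*
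- *One polynomial-time code-access distinguisher has advantage at least $1/\mathrm{poly}(d)$ against every polynomial-size predictor. Neither the distinguisher nor this bound depends on the predictor.*

*Conversely, if any efficiently sampleable Nature has the second property, then one-way functions exist.*

The code-access distinguisher reads one outcome and polynomially many unlabeled individuals. With more outcomes it becomes a test that almost never rejects a true model and almost always rejects an efficient one. The first property can also be strengthened to give any inverse-polynomial advantage against all non-uniform oracle circuits of a prescribed polynomial size.

**The collapse.** The predictor that passes the oracle audits holds a secret that cannot be learned efficiently from data. This feature is unavoidable.

**Theorem 2 (Informal).** *If a polynomial-time learning algorithm produces predictors that are sample-access OI against all polynomial-time distinguishers, then these predictors are also code-access OI against all polynomial-time distinguishers.*

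**Discussion.** Theorem 1 supports demands for source code in the same sense that [DKR+21] supports demands for oracle access. There are settings in which a model survives every efficient audit by queries, although the code of any efficient model is enough to falsify that model. Theorem 2 says where to look for such settings: the vendor must have information or resources that the auditor cannot reproduce.

Our Nature is an artificial construction. It shows that no general argument can replace code audits by query audits, and makes no claim about typical data.

### 1.3 Technical Overview

It is known that code can reveal secrets that an oracle hides [BGI+12, BP13]. Two obstacles stand between this fact and Theorem 1. First, OI does not tell the predictor which function to compute, so it may decline to implement anything revealing. Second, learning a secret does not itself refute a predictor. The distinguisher sees the same code in both experiments, and gains advantage only by finding an error in the outcome probabilities.

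**Making a predictor perform a service.** Suppose Nature samples a question with a publicly checkable answer. Let the individual be the question together with a prefix of the answer, and let the outcome be the next bit. A distinguisher can use the predictor to complete the answer and then check it. By a hybrid argument, an OI predictor must produce valid answers about as often as Nature does.

**A hard problem behind a lock.** One part of our Nature asks for preimages of a one-way function, which no efficient predictor can supply. The images are masked, so these answers cannot be checked, and predicting $1/2$ looks correct. Another part of Nature forces the predictor to hand out masks to anyone with a suitable credential. A distinguisher with the credential can therefore expose every efficient predictor.

**Proving possession of the code.** A third part of Nature forces the predictor to certify simple facts, attaching an identifier called a *handle* to each. The facts describe a program one instruction at a time, and then describe its execution. The credential is a *prophecy*: a certified program that correctly predicts the handle of a certificate issued after it. Against pseudorandom handles, oracle access cannot produce a prophecy. With the code, one certifies a program that contains the predictor itself.

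**Keeping the predictor in the dark.** The main difficulty is that a hostile predictor knows all of Nature's keys. It is forced to answer only questions that look like Nature's, and it may give any valid answer. It could hide a mark in its certificates and refuse every question containing that mark.

We let the population supply the remedy. Some individuals are *tickets*: authenticated, freshly sampled material for one zero-knowledge proof. A distinguisher who draws a ticket from historical data knows something that even a predictor holding every key does not. It uses tickets to hide both the fact being certified and the earlier certificates that justify it. All of its questions then look like Nature's. A refused question can be asked again with a new ticket, which is why the advantage does not deteriorate with the size of the predictor.

### 1.4 Broader Context and Related Notions

**The OI hierarchy.** Dwork et al. construct code-access OI predictors of size $d^{2^{O(1/\varepsilon^2)}}$ for advantage $\varepsilon$, so the single-outcome advantage in Theorem 1 cannot be made constant. Dwork and Tankala [DT25] observe that this construction fools distinguishers larger than the predictor, whether or not they look at its code. We know of no earlier separation of the two upper levels when both are allowed arbitrary polynomial time.

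**Obfuscation and non-black-box simulation.** The closest technical work is in cryptography. Barak et al. [BGI+12] extract a secret from every circuit computing a given function. Bitansky and Paneth [BP13] handle approximate circuits under trapdoor permutations, and circuits that may refuse but not err under one-way functions. Zhandry [Zha21] extracts hidden information from the code of arbitrary useful decoders, under stronger assumptions.

We borrow several ideas from this literature. Proving that a committed program predicts a later challenge is Barak's technique [Bar01]. Chung, Pass and Seth [CPS13] implement it with signatures in place of collision-resistant hashing. Chiesa and Tromer [CT10] use a signing service to compose proofs along a computation. Our tickets combine scrambled truth tables [BCC88] with zero knowledge after preprocessing [DMP88], and we use the pseudorandom trapdoor of [FLS99]. Our contribution is a distribution of individuals and binary outcomes that forces every predictor to support such a procedure, and turns its success into a statistical refutation.

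**Forecast testing.** Fortnow and Vohra [FV09] design tests that force online forecasters to solve hard problems. Our completion step is in the same spirit, and its proof is Yao's next-bit hybrid [Yao82]. The proof of Theorem 2 uses the principle that two forecasts that both survive testing must nearly agree [Daw85, RTW23].

**Access for auditors.** Casper et al. [Cas+24] argue on practical grounds that audits need more than black-box access. Goldwasser et al. [GKVZ22] study backdoors that are undetectable under either kind of access. These works concern what can be discovered about a given model. Theorem 1 concerns whether any efficient model can pass.

**Organization.**

- Section 2 gives definitions and basic tools.
- Section 3 introduces locks and, as a warm-up, separates oracle access from sample access.
- Section 4 proves the main separation.
- Section 5 extends it to other formulations of OI.
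- Section 6 proves the two converses.

## 2 OI against Polynomial-Time Distinguishers

All objects are indexed by a security parameter $\lambda$, which we usually suppress. Nature is *efficient* if it is sampled by circuits of size $\mathrm{poly}(\lambda)$. A predictor is a circuit that outputs a number in $[0,1]$ in binary. We write $n\ge d$ for the length of its description, and call it *efficient* if $n\le\mathrm{poly}(\lambda)$. It may depend arbitrarily on Nature.

**Definition 2.1 (Distinguishers).** A distinguisher $A$ is a uniform randomized algorithm that receives $1^\lambda$ and $1^n$ and runs in time $\mathrm{poly}(\lambda,n)$. It may draw independent *historical samples* from $\mathcal D^*$, and it receives one *challenge* $(i,o)$.

With *sample access* it also sees the predictions for all these individuals. With *oracle access* it may query $p$ anywhere. With *code access* it receives the description of $p$. Its signed advantage is
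$$\Delta_A(p)=\Pr_{(i,o)\sim\mathcal D^*}[A(i,o;p)=1]-\Pr_{(i,o)\sim\mathcal D(p)}[A(i,o;p)=1].$$

Historical samples are the pre-processing samples considered in [DKR+21, Section 2.2]. We return to them, and to uniformity, in Section 5.

**Definition 2.2.** A predictor is *OI* at a given level if $|\Delta_A(p)|$ is negligible for every distinguisher at that level. A distinguisher $A$ *refutes all efficient predictors with advantage* $\varepsilon(\lambda)$ if every efficient $p$ has $\Delta_A(p)\ge\varepsilon(\lambda)$ for all sufficiently large $\lambda$.

Let $\delta_A^p(i)=\Pr[A(i,1;p)=1]-\Pr[A(i,0;p)=1]$, which lies in $[-1,1]$. Take inner products and norms over Nature's distribution of individuals. Conditioning on $i$ gives
$$\Delta_A(p)=\langle p^*-p,\ \delta_A^p\rangle,\qquad\text{and hence}\qquad|\Delta_A(p)|\le\|p^*-p\|_1.\tag{1}$$

**Cryptographic tools.** One-way functions are computed by polynomial-size circuits and are secure against polynomial-size circuits. If they exist, so do the following, with the same conventions.

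- A one-way function $f:\{0,1\}^\lambda\to\{0,1\}^\lambda$. On longer strings, $f$ reads the first $\lambda$ bits.
- A pseudorandom generator $G:\{0,1\}^\lambda\to\{0,1\}^{3\lambda}$ [HILL99].
- A pseudorandom function $F_k$ with any polynomial input and output lengths [GGM86]. We pad inputs and truncate outputs as needed.
- A perfectly binding, computationally hiding commitment $\mathrm{Com}(\mu;\rho)$, opened by revealing $(\mu,\rho)$. This is Naor's scheme [Nao91] with a good first message hard-wired.
- A signature scheme $(\mathrm{Sign},\mathrm{Ver})$ with perfect correctness and deterministic verification, existentially unforgeable under chosen-message attack [Rom90].

We write $\approx$ for computational indistinguishability. For each polynomial size bound, one negligible function bounds the advantage of all circuits of that size. Our reductions may therefore hard-wire predictors, witnesses, and any keys other than the one under attack.

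**Fixing a key.** We will construct a Nature $\mathcal D^*_K$ and a predictor $p_K$ from a random key $K$, with $n$ independent of $K$. Call the pair *OI on average* at a level if the following holds. Let $B$ be any polynomial-size circuit, chosen before $K$, that receives samples from $\mathcal D_K^*$ and has that level of access to $p_K$. Then redrawing the outcomes of any fixed subset of the samples from $p_K$ changes the acceptance probability of $B$, averaged over $K$, by a negligible amount.

The next lemma uses the double-run trick (see [DY13]).

**Lemma 2.3.** *Suppose $(\mathcal D^*_K,p_K)$ is OI on average at some level. Draw one key for each $\lambda$. With probability one, $p_K$ is OI for $\mathcal D_K^*$ at that level.*

*Proof.* Fix $A$, and let $q_0(K)$ and $q_1(K)$ be its acceptance probabilities on natural and modeled challenges. Let $B$ run $A$ twice on disjoint samples and accept if both runs accept. The four quantities $\mathbb E_K[q_bq_{b'}]$ are acceptance probabilities of $B$ with different subsets redrawn, so they differ negligibly. Hence $\eta=\mathbb E_K[(q_0-q_1)^2]$ is negligible.

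Markov's inequality gives $\Pr_K[\Delta_A(p_K)^2>\lambda^2\eta]\le\lambda^{-2}$. By Borel–Cantelli, $\Delta_A(p_K)$ is almost surely negligible. There are only countably many distinguishers. ∎

**Tasks and completions.** A *task* is a distribution over pairs $(u,w)$, with a question $u$ and an answer $w\in\{0,1\}^L$. We take $L$ to be a power of two and pad shorter answers with zeros. The task defines a Nature: draw $(u,w)$ and a uniform $j\in\{0,\dots,L-1\}$, and output
$$i=(u,w_{\le j}),\qquad o=w_{j+1}.$$
Every question carries a label giving its kind. It also carries the public parameters, namely the circuits for the primitives and any signature verification key. Individuals are encoded with a common length.

For a prefix $v$, let $\mathrm{Complete}^p(u,v)$ repeatedly append to $v$ a bit drawn from $\mathrm{Ber}(p(u,v))$, until the length is $L$. We omit $v$ when it is empty. A *check* is a randomized procedure $V(u,w)\in\{0,1\}$, which may use historical samples and access to $p$. It defines the distinguisher
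$$A_V((u,v),o)=V\big(u,\mathrm{Complete}^p(u,vo)\big).$$

**Lemma 2.4.** *For every task, check and predictor,*
$$L\cdot\Delta_{A_V}(p)=\Pr[V(u,w)=1]-\Pr[V(u,\mathrm{Complete}^p(u))=1].$$

*Proof.* Let $q_j=\Pr[V(u,\mathrm{Complete}^p(u,w_{\le j}))=1]$. Given $j$, the distinguisher accepts with probability $q_{j+1}$ under $\mathcal D^*$ and with probability $q_j$ under $\mathcal D(p)$. The average difference is $(q_L-q_0)/L$. ∎

## 3 Oracle Access beyond Sample Access

For a *name* $z\in\{0,1\}^{3\lambda}$, define a mask $\mu_z\in\{0,1\}^\lambda$, commitment coins $\rho_z$, and a *lock* $\ell_z$ by
$$(\mu_z,\rho_z)=F_k(\mathsf{lock},z),\qquad \ell_z=\mathrm{Com}(\mu_z;\rho_z).$$
A pair of kind $\mathsf{invert}$ is sampled by drawing $z$ and $w\in\{0,1\}^L$ uniformly and setting
$$u=(z,\ \ell_z,\ \mu_z\oplus f(w)).$$

**Lemma 3.1.**

(a) *For every $k$ and every efficient $p$, an $\mathsf{invert}$ pair satisfies $f(\mathrm{Complete}^p(u))=f(w)$ with negligible probability.*

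(b) *Consider a polynomial-size experiment in which each $\mathsf{invert}$ sample is made from fresh uniform $\mu,\rho,w$ that are used nowhere else. Replacing the outcomes of the $\mathsf{invert}$ samples in any fixed set of positions by fresh uniform bits changes the acceptance probability negligibly.*

*Proof.* (a) Given $f(w)$, a circuit with $k$ and $p$ hard-wired can draw $z$, form $u$ and complete it. The stated event is that this circuit inverts $f$.

(b) By hiding, we may replace all these locks by commitments to $0^\lambda$, in both versions of the experiment. Now $\mu\oplus f(w)$ is independent of $w$. So $w_{j+1}$ is a uniform bit independent of the individual and of everything else, and the two versions coincide. ∎

**Proposition 3.2.** *If one-way functions exist, some efficient Nature has an efficient sample-access OI predictor, while an oracle-access distinguisher refutes all efficient predictors with advantage $1/(3L)$. This distinguisher uses no historical samples.*

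*Proof.* With probability $1/2$, the task draws an $\mathsf{invert}$ pair. Otherwise it draws a pair of kind $\mathsf{open}$, with $z$ uniform, $u=(z,\ell_z)$ and $w=(\mu_z,\rho_z)$.

The predictor $p_k$ gives the correct next bit on $\mathsf{open}$ questions and $1/2$ on $\mathsf{invert}$ questions. Thus redrawing outcomes affects only $\mathsf{invert}$ samples. Replace $F_k$ by a random function. Except with negligible probability, all sampled names are distinct, and then Lemma 3.1(b) applies. So the pair is sample-access OI on average, and Lemma 2.3 fixes the keys.

The check for an $\mathsf{open}$ question verifies that $w$ opens the lock. For an $\mathsf{invert}$ question $(z,\ell,\psi)$, it first completes the $\mathsf{open}$ question $(z,\ell)$. It accepts if the result opens $\ell$ to some $\mu$ and $f(w)=\psi\oplus\mu$.

Let $\alpha$ be the probability that $p$ opens a random lock. By binding and Lemmas 2.4 and 3.1(a),
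$$2L\cdot\Delta_{A_V}(p)\ge(1-\alpha)+(\alpha-\mathrm{negl})=1-\mathrm{negl}.\qquad∎$$

## 4 Code Access beyond Oracle Access

We now arrange that locks are opened only for someone who holds the code.

**Theorem 4.1.** *If one-way functions exist, there are an efficient Nature and $L\le\mathrm{poly}(\lambda)$ such that:*

(a) *some efficient predictor is oracle-access OI;*

(b) *a code-access distinguisher refutes all efficient predictors with advantage $1/(10L)$. It ignores the outcomes of its historical samples.*

The key is $K=(k,sk,vk)$, consisting of a key for $F$ and an independent signature key pair.

### 4.1 Tickets

Fix a polynomial-size NAND circuit $C(y,\xi)$. We call $y$ a *statement*, and call $\xi$ a *witness* for $y$ if $C(y,\xi)=1$. A wire is *public* if it carries a bit of $y$ or the output. A *ticket* is generated as follows.

1. Set $b_e=0$ for each public wire $e$. Draw a uniform bit $b_e$ for every other wire.
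2. For each gate $e=\mathrm{NAND}(e',e'')$ and all $\beta',\beta''\in\{0,1\}$, let $T[e,\beta',\beta'']$ be a commitment, with fresh coins, to
$$\mathrm{NAND}(\beta'\oplus b_{e'},\ \beta''\oplus b_{e''})\oplus b_e.$$
3. Compute the tag $\tau=F_k(\mathsf{tag},T)\in\{0,1\}^\lambda$.

The ticket consists of the table $T$, the tag $\tau$, the bits $b$, and all the openings.

To prove $y$ using a ticket and a witness $\xi$, compute the wire values $a$ of $C(y,\xi)$ and set $\hat a=a\oplus b$. The proof $\pi$ consists of $T,\tau,\hat a$ and, for each gate, the opening of $T[e,\hat a_{e'},\hat a_{e''}]$.

A proof is *valid* for $y$ if its tag is correct, $\hat a$ equals $y$ on the statement wires and $1$ on the output wire, and each entry $T[e,\hat a_{e'},\hat a_{e''}]$ is opened to $\hat a_e$. Proofs made as above are valid. Validity can be checked efficiently given $k$.

**Lemma 4.2.**

(a) *If a valid proof for $y$ uses the table of a ticket with bits $b$, then $\hat a\oplus b$, restricted to the witness wires, is a witness for $y$.*

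(b) *There is a polynomial-size sampler $\mathrm{Sim}$ such that, for all $K$, $y$ and witnesses $\xi$ for $y$, a proof made with a fresh ticket is indistinguishable from $\mathrm{Sim}(K,y)$. This holds even for circuits that depend on $K,y,\xi$.*

*Proof.* (a) By perfect binding, $\hat a\oplus b$ satisfies every gate of $C$. It equals $y$ on the statement wires and $1$ on the output wire.

(b) The sampler sets $\hat a$ as required on public wires and uniformly elsewhere. For each gate it commits to $\hat a_e$ in the entry to be opened, and to $0$ in the other three. It computes the tag using $k$.

In a real proof, $\hat a$ and the opened entries have exactly this distribution. Only the contents of the unopened commitments differ. Their coins are fresh, and the tag is efficiently computable from $k$ and $T$. After conditioning on $\hat a$, the claim follows from hiding. ∎

Part (a) holds however many times a ticket is used.

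### 4.2 Certificates and Prophecies

A *word* is a string in $\{0,1\}^\lambda$. An *instruction* has one of the forms
$$\mathsf{input},\qquad\mathsf{const}_r,\qquad\mathsf{nand}(g_1,g_2),\qquad\mathsf{rot}(g_1),$$
where $r,g_1,g_2$ are words. The words $g_j$ are its *operands*. Given an input word $x$ and values $r_j$ for the operands, the *result* of the instruction is, respectively, $x$, $r$, the bitwise NAND of $r_1$ and $r_2$, or the cyclic shift of $r_1$ by one position.

A *fact* is either $\mathsf{Def}(I)$ for an instruction $I$, or $\mathsf{Val}(h,x,r)$ for words $h,x,r$. The latter is meant to say that the instruction with handle $h$ has value $r$ on input $x$. Facts are encoded with a fixed length.

**Definition 4.3.** A *certificate* for a fact $\phi$ with *handle* $h\in\{0,1\}^\lambda$ is a tuple $(\phi,\rho,h,\sigma)$ in which $\sigma$ is a valid signature on $(h,\mathrm{Com}(\phi;\rho))$ under $vk$.

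Every fact $\mathsf{Def}(I)$ has the empty *justification*. A justification of $\mathsf{Val}(h,x,r)$ consists of

- a certificate with handle $h$ for some fact $\mathsf{Def}(I)$, and
- for each operand $g_j$ of $I$, a certificate for some fact $\mathsf{Val}(g_j,x,r_j)$,

such that $r$ is the result of $I$ on $x$ and the values $r_j$.

**Definition 4.4.** A *prophecy* consists of a certificate for some fact $\mathsf{Val}(h,h,r)$, together with a certificate for $\mathsf{Def}(\mathsf{rot}(h))$ whose handle is $r$.

The only purpose of $\mathsf{rot}(h)$ here is to mention $h$.

The circuit $C$ used for tickets accepts two kinds of statement.

- A witness for $(\mathsf{sign},c)$ is an opening $(\phi,\rho)$ of $c$ and a justification of the fact $\phi$.
- A witness for $(\mathsf{open},z)$ is either a seed $s$ with $G(s)=z$, or a prophecy.

A witness contains at most three certificates, and certificates contain no tickets or proofs. So the definition is not circular, and $C$ has fixed polynomial size.

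### 4.3 Nature and the Honest Predictor

For a commitment $c$, define a handle $h_c$, signing coins $\kappa_c$, and a signature $\sigma_c$ by
$$(h_c,\kappa_c)=F_k(\mathsf{sign},c),\qquad\sigma_c=\mathrm{Sign}(sk,(h_c,c);\kappa_c).$$
Nature $\mathcal D_K^*$ is defined by the task that picks one of four kinds uniformly. Each proof $\pi$ below uses its own fresh ticket, which is not otherwise revealed.

| Kind | Question $u$ | Answer $w$ |
|---|---|---|
| $\mathsf{ticket}$ | a fresh ticket, in full | $0^L$ |
| $\mathsf{sign}$ | $(c,\pi)$, where $c$ is a fresh commitment to $\mathsf{Def}(\mathsf{input})$ and $\pi$ proves $(\mathsf{sign},c)$ | $(h_c,\sigma_c)$ |
| $\mathsf{open}$ | $(z,\ell_z,\pi)$, where $z=G(s)$ for uniform $s$, and $\pi$ proves $(\mathsf{open},z)$ using $s$ | $(\mu_z,\rho_z)$ |
| $\mathsf{invert}$ | $(z,\ell_z,\mu_z\oplus f(w))$, where $z$ is uniform | uniform |

The *honest predictor* $p_K$ treats an individual $(u,v)$ as follows.

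- On a $\mathsf{sign}$ question $(c,\pi)$ with a valid proof, it outputs bit $|v|+1$ of $(h_c,\sigma_c)$.
- On an $\mathsf{open}$ question $(z,\ell,\pi)$ with a valid proof, it outputs bit $|v|+1$ of $(\mu_z,\rho_z)$.
- On an $\mathsf{invert}$ question, it outputs $1/2$.
- In all other cases, it outputs $0$.

Both Nature and $p_K$ are efficient.

### 4.4 Passing Every Audit by Queries

**Proposition 4.5.** *The pair $(\mathcal D_K^*,p_K)$ is oracle-access OI on average.*

*Proof.* On samples of the first three kinds, the prediction equals the outcome. So redrawing outcomes only replaces some $\mathsf{invert}$ outcomes by uniform bits. Let $B$ use at most $Q$ samples and queries in total. We modify its experiment in four steps, each of which applies whether or not outcomes are redrawn.

*Step 1.* Replace $F_k$ by a lazily sampled random function. The effect is negligible.

*Step 2.* Treat a proof as invalid unless its table was generated while sampling. The tags of all other tables are uniform and appear only in equality tests, so the effect is at most $Q2^{-\lambda}$. By Lemma 4.2(a), the experiment can now extract a witness from every valid query.

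*Step 3.* We show that, except with negligible probability, no extracted witness is a prophecy.

Say that $c$ is *issued* when $(h_c,\sigma_c)$ is first computed, for a sample or for a query. At that moment the experiment knows the unique fact $\phi_c$ inside $c$ and a justification of it. We also call this fact and its handle issued.

Let $\mathsf{Forge}$ be the event that some extracted witness contains a certificate $(\phi,\rho,h,\sigma)$ for which $c=\mathrm{Com}(\phi;\rho)$ was not issued earlier, or for which $h\ne h_c$. Such a certificate contains a signature on a new message. The experiment can be run with a signing oracle, so $\mathsf{Forge}$ has negligible probability.

For the analysis, we attach functions from words to words to some handles. Suppose $\mathsf{Def}(I)$ is issued with handle $h$, and every operand $g_j$ of $I$ already has a function $P_{g_j}$. Then let $P_h(x)$ be the result of $I$ on $x$ and the values $P_{g_j}(x)$.

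Let $\mathsf{Hit}$ be the event that some newly drawn handle equals

1. an earlier handle,
2. an operand in the fact being issued or in an earlier issued fact, or
3. $P_h(h)$ for an earlier handle $h$ that has a function.

Until $\mathsf{Hit}$ first occurs, these are at most $4Q$ well-defined words, all determined before the new uniform handle is drawn. So $\Pr[\mathsf{Hit}]\le4Q^22^{-\lambda}$.

Assume that neither event occurs. By item 2, we have:

> $(*)$ If an operand of an issued fact is ever issued as a handle, then it was issued before that fact.

We claim that every issued fact $\mathsf{Val}(h,x,r)$ has $P_h$ defined and $P_h(x)=r$. Argue by induction on the order of issue. The facts in its justification were issued earlier, with the stated handles. So $h$ is the handle of some $\mathsf{Def}(I)$, and by induction $P_{g_j}(x)=r_j$ for each operand of $I$. By $(*)$, each $g_j$ was issued, and hence received its function, before $h$ was issued. Therefore $P_h$ is defined and $P_h(x)=r$.

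Now suppose a prophecy is extracted. Its first certificate gives $P_h(h)=r$. Its second shows that $r$ is the handle of an issued fact $\mathsf{Def}(\mathsf{rot}(h))$. By $(*)$, $r$ was drawn after $h$. This is item 3 of $\mathsf{Hit}$, a contradiction.

*Step 4.* Except with probability $Q2^{-2\lambda}+Q^22^{-3\lambda}$, the names in $\mathsf{invert}$ samples are distinct and lie outside the range of $G$. No $\mathsf{open}$ sample uses such a name, and a valid $\mathsf{open}$ query for one would yield a prophecy. So, except with negligible probability, each pair $(\mu_z,\rho_z)$ of an $\mathsf{invert}$ sample is used nowhere else.

We may therefore replace these pairs by fresh uniform strings, with negligible effect. Lemma 3.1(b) completes the proof. ∎

### 4.5 Refuting Every Efficient Predictor

Fix any keys and any efficient predictor $p$. All negligible terms in this subsection depend only on the size bound for $p$.

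Let $\alpha_{\mathsf{sign}}$ be the probability that completing one of Nature's $\mathsf{sign}$ questions $(c,\pi)$ gives a pair $(h,\sigma)$ with $\sigma$ a valid signature on $(h,c)$. Let $\alpha_{\mathsf{open}}$ be the probability that completing one of Nature's $\mathsf{open}$ questions opens its lock.

The distinguisher obtains each ticket by drawing $4\lambda$ historical individuals and taking the first of kind $\mathsf{ticket}$. If there is none, which has probability at most $2^{-\lambda}$, it outputs $0$. At a negligible cost, we analyze it as having a supply of independent fresh tickets.

> **Procedure Certify$(\phi,J)$**, for a fact $\phi$ with justification $J$
>
> Make up to $8\lambda$ attempts, and fail if none succeeds. In each attempt:
>
> 1. Draw $\rho$ and set $c=\mathrm{Com}(\phi;\rho)$.
> 2. Make a proof $\pi$ of $(\mathsf{sign},c)$ from a fresh ticket and the witness $(\phi,\rho,J)$.
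> 3. Complete the $\mathsf{sign}$ question $(c,\pi)$ to get $(h,\sigma)$.
> 4. If $(\phi,\rho,h,\sigma)$ is a certificate, return it.

**Claim 4.6.** *If $\alpha_{\mathsf{sign}}\ge1/2$ and $\lambda$ is large, then for every $\phi$ and every justification $J$ of it, Certify fails with probability at most $2^{-3\lambda}$.*

*Proof.* Let $(c_0,\pi_0)$ be one of Nature's $\mathsf{sign}$ questions. Applying Lemma 4.2(b), then hiding, then Lemma 4.2(b) again gives
$$(c,\pi)\approx\big(c,\mathrm{Sim}(K,(\mathsf{sign},c))\big)\approx\big(c_0,\mathrm{Sim}(K,(\mathsf{sign},c_0))\big)\approx(c_0,\pi_0).$$
Completing a question and verifying the signature is a polynomial-size test. So each attempt succeeds with probability at least $1/2-\mathrm{negl}\ge1/4$. The attempts are independent, and $(3/4)^8<1/8$. ∎

The next procedure is the only one that needs the code of $p$.

> **Procedure Prophesy**
>
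> 1. Draw the coins and tickets $\omega$ for one run of Certify. For a word $x$, let $\Pi(x)$ be the handle that Certify returns on $\mathsf{Def}(\mathsf{rot}(x))$ using $\omega$, or $0^\lambda$ if it fails.
> 2. Using the code of $p$, write $\Pi$ as a straight-line program of instructions $I_1,\dots,I_N$. Operands refer to earlier lines, and the last line gives the output.
> 3. For $t=1,\dots,N$, replace the operands of $I_t$ by the handles already obtained for those lines, and certify $\mathsf{Def}(I_t)$. Call the resulting handle $h_t$. Set $h=h_N$.
> 4. Run the program on input $h$, obtaining line values $r_1,\dots,r_N$. For $t=1,\dots,N$, certify $\mathsf{Val}(h_t,h,r_t)$, justifying it by the certificates already obtained.
> 5. Certify $\mathsf{Def}(\mathsf{rot}(h))$ using $\omega$. Return the last certificate of step 4 together with this one.
>
> Steps 3 and 4 use fresh coins and tickets.

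Step 2 takes time $\mathrm{poly}(\lambda,n)$. Indeed, $\omega$ and the code of $p$ give a NAND circuit for $\Pi$ of polynomial size. To turn it into a program, keep each bit in the first coordinate of a word. Rotations bring the input bits to that coordinate, and $\mathsf{nand}$ simulates gates. Each output bit is isolated by an AND with the constant $10\cdots0$, rotated into place, and combined with the others by OR. Both AND and OR are built from $\mathsf{nand}$.

**Claim 4.7.** *If $\alpha_{\mathsf{sign}}\ge1/2$, then Prophesy returns a prophecy except with negligible probability.*

*Proof.* Each call in steps 3 and 4 has a valid justification, provided the earlier calls succeeded. This does not require the handles to be distinct. By Claim 4.6, these steps fail with probability at most $2N\cdot2^{-3\lambda}$.

The word $h$ depends on $\omega$, so for step 5 we take a union bound over all words. With probability at least $1-2^{-2\lambda}$, Certify using $\omega$ succeeds on $\mathsf{Def}(\mathsf{rot}(x))$ for every $x$. In that case step 5 gives a certificate with handle $\Pi(h)=r_N$. The last certificate of step 4 is for $\mathsf{Val}(h,h,r_N)$, so the two form a prophecy. ∎

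> **Procedure Unlock$(z,\ell)$**
>
> Run Prophesy. Use the prophecy and a fresh ticket to make a proof $\pi$ of $(\mathsf{open},z)$. Complete the $\mathsf{open}$ question $(z,\ell,\pi)$. If the result opens $\ell$ to some $\mu$, return $\mu$. In all other cases, fail.

Let $\alpha_{\mathsf{unlock}}$ be the probability that Unlock$(z,\ell_z)$ succeeds for uniform $z$. By binding, it returns $\mu_z$ whenever it succeeds.

**Claim 4.8.** *If $\alpha_{\mathsf{sign}}\ge1/2$, then $\alpha_{\mathsf{unlock}}\ge\alpha_{\mathsf{open}}-\mathrm{negl}$.*

*Proof.* The run of Prophesy is independent of $z$. By Claim 4.7, it suffices to prove the bound for each fixed prophecy. We change the question $(z,\ell_z,\pi)$ in three steps.

First replace $\pi$ by a simulated proof, using Lemma 4.2(b). The question is now efficiently sampleable from $z$ and $K$, so by pseudorandomness we may replace $z$ by $G(s)$. Finally, replace the simulated proof by a real proof with witness $s$. The result is one of Nature's $\mathsf{open}$ questions. Each step changes the probability of opening the lock negligibly. ∎

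*Proof of Theorem 4.1.* By Proposition 4.5 and Lemma 2.3, almost every sequence of keys satisfies (a). We prove (b) for every sequence of keys.

Define the check $V(u,w)$ according to the kind of $u$.

- $\mathsf{ticket}$: accept.
- $\mathsf{sign}$, with $u=(c,\pi)$: parse $w$ as $(h,\sigma)$, and accept if $\sigma$ is a valid signature on $(h,c)$.
- $\mathsf{open}$: accept if $w$ opens the lock.
- $\mathsf{invert}$, with $u=(z,\ell,\psi)$: accept if Unlock$(z,\ell)$ returns some $\mu$ and $f(w)=\psi\oplus\mu$.

The distinguisher $A_V$ runs in time $\mathrm{poly}(\lambda,n)$. Nature's answers always pass the first three checks, and they pass the fourth with probability $\alpha_{\mathsf{unlock}}$. By Lemma 3.1(a), the predictor's answers pass the fourth with negligible probability. Lemma 2.4 therefore gives
$$4L\cdot\Delta_{A_V}(p)\ \ge\ (1-\alpha_{\mathsf{sign}})+(1-\alpha_{\mathsf{open}})+\alpha_{\mathsf{unlock}}-\mathrm{negl}.$$

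The first three terms are nonnegative. If $\alpha_{\mathsf{sign}}<1/2$, the first exceeds $1/2$. Otherwise, by Claim 4.8, the second and third sum to at least $1-\mathrm{negl}$. In both cases $\Delta_{A_V}(p)\ge1/(10L)$ for large $\lambda$. ∎

## 5 Other Formulations of OI

Let $A$ be the distinguisher of Theorem 4.1, and let $\varepsilon=1/(10L)$.

**Tests that accept the truth.** Dwork et al. single out multi-sample tests that a correct model passes with high probability. Our refutation can be put in this form.

**Proposition 5.1.** *There is a polynomial-time code-access test that accepts samples from $\mathcal D(p)$ with probability at least $1-e^{-\lambda}$, for every $p$ and every distribution of individuals. On samples from the Nature of Theorem 4.1, it rejects every efficient $p$ with probability at least $1-e^{-\lambda}$, for large $\lambda$.*

*Proof.* For a sample $(i,o)$, draw $\tilde o\sim\mathrm{Ber}(p_i)$ and compute $A(i,o;p)-A(i,\tilde o;p)$. Use further samples as historical individuals. This variable lies in $[-1,1]$. Its mean is $0$ in the first case and at least $\varepsilon$ in the second. Reject if the average of $8\lambda/\varepsilon^2$ independent copies exceeds $\varepsilon/2$, and apply Hoeffding's inequality. ∎

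**Single-sample distinguishers.** Historical samples can be replaced by a public list that is fixed before the predictor is chosen.

**Proposition 5.2.** *For each $\lambda$, draw a key and an infinite list of independent individuals. Let distinguishers read a polynomially long prefix of the list in place of historical samples. Almost surely, both parts of Theorem 4.1 hold, with advantage $\varepsilon/2$ in (b), even for predictors that depend on the list.*

*Proof.* For (a), repeat the proof of Lemma 2.3 with the two runs sharing the list.

For (b), the distinguisher runs $A$ on a random one of the first $N$ blocks of the list, where $N$ is the least power of two above $8(n+\lambda)/\varepsilon^2$. For fixed $p$, Hoeffding's inequality shows that its advantage is below $\Delta_A(p)-\varepsilon/2$ with probability at most $e^{-n-\lambda}$ over the list. There are at most $2^n$ descriptions of length $n$, and $\sum_{n,\lambda}2^ne^{-n-\lambda}$ is finite. Apply Borel–Cantelli. ∎

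Hard-wiring these blocks gives single-sample randomized circuits of size $\mathrm{poly}(d,n)$, as in the code-access model of [DKR+21].

**Non-uniform distinguishers.** No separation can hold against oracle circuits of all polynomial sizes, since a large enough circuit can contain the predictor's code. It does hold against all circuits of any size prescribed in advance. The proof uses the multi-instance method (see [CGLQ20]).

**Proposition 5.3.** *Assume one-way functions exist, and let $s(\lambda)\ge\lambda$ be any polynomial. Theorem 4.1 holds with a predictor that, in addition, leaves every oracle circuit of size $s$ with advantage at most $1/s$, for large $\lambda$. Neither $d$ nor $L$ depends on $s$.*

*Proof.* Let $t=3s(s^2+\lambda)$, and let $M$ be the least power of two above $12ts^2$. Draw $M$ independent keys. Nature picks a uniform index, samples from the corresponding copy of our construction, and appends the index as a $\lambda$-bit string. The honest predictor uses the indicated key.

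An advantage is the average of the advantages conditioned on the challenge's index. Given that index, an attacker can simulate all other copies, so the second-moment bound in Lemma 2.3 still holds and gives (a). For (b), the distinguisher works within the copy of its challenge and draws $M$ times as many historical samples.

Now fix an oracle circuit $B$ of size $s$, counting wires, and write $\Delta_B$ for its advantage. A run of $B$ touches at most $s$ keys through samples and queries. Let a fair coin decide whether its challenge is natural, and say that the run *wins* if it outputs that coin. Given the keys, it wins with probability $(1+\Delta_B)/2$.

Make $t$ independent runs with the same keys, sampling each key when it is first touched. Given the past, the next challenge lies in a previously touched copy with probability at most $ts/M\le1/(12s)$. Otherwise its key is fresh, and Proposition 4.5 bounds the winning probability by $1/2+\mathrm{negl}$. Bounding the probability that all runs win gives
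$$\mathbb E\big[(1+\Delta_B)^t\big]\le\Big(1+\frac1{3s}\Big)^t.$$

By Markov's inequality,
$$\Pr[\Delta_B>1/s]\le\Big(1-\frac1{3s}\Big)^t\le e^{-s^2-\lambda}.$$
The same holds for $-\Delta_B$. For large $\lambda$ there are at most $2^{s^2}$ circuits of size $s$. A union bound and Borel–Cantelli finish the proof. ∎

## 6 When the Code Does Not Help

### 6.1 One-Way Functions Are Necessary

We use the theorem of Impagliazzo and Luby on distributional inversion, in its non-uniform form.

**Theorem 6.1 ([IL89]).** *Let $g$ be computable by polynomial-size circuits, let $r$ be a uniform input, and let $\gamma$ be an inverse polynomial. Suppose that, for every polynomial-size randomized circuit family $I$, the distributions $(r,g(r))$ and $(I(g(r)),g(r))$ have statistical distance greater than $\gamma$ for all large $\lambda$. Then one-way functions exist.*

**Corollary 6.2.** *Suppose that, for some efficient Nature, a distinguisher at any level refutes all efficient predictors with inverse-polynomial advantage $\varepsilon$. Then one-way functions exist.*

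*Proof.* Let Nature's sampler map coins $r$ to an individual $g(r)$ and an outcome $o(r)$. We verify the hypothesis of Theorem 6.1 with $\gamma=\varepsilon/4$.

Suppose some $I$ achieves distance at most $\gamma$ for infinitely many $\lambda$. For these $\lambda$, the function $\bar p_i=\mathbb E[o(I(i))]$ satisfies $\|\bar p-p^*\|_1\le\varepsilon/4$. Let $N$ be the least power of two above $4/\varepsilon^2$. Averaging $N$ independent values of $o(I(i))$ estimates $\bar p_i$ with expected error at most $1/(2\sqrt N)\le\varepsilon/4$.

Fixing the best coins gives an efficient predictor with $\|p-p^*\|_1\le\varepsilon/2$ for infinitely many $\lambda$. By (1), this contradicts the assumed advantage. ∎

Theorem 4.1 and Corollary 6.2 together give Theorem 1.

### 6.2 Predictors that the Auditor Can Retrain

A *learner* is a uniform randomized algorithm that runs in time $\mathrm{poly}(\lambda)$, draws samples from Nature, and outputs a predictor.

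**Theorem 6.3.** *For every learner $\mathcal L$, code-access distinguisher $A$ and inverse polynomial $\gamma$, there is a sample-access distinguisher $B$ such that, for every Nature,*
$$\mathbb E_{p\sim\mathcal L}\,|\Delta_A(p)|\ \le\ 4\,\mathbb E_{p\sim\mathcal L}\,\Delta_B(p)+\gamma.$$

*Proof.* We combine two distinguishers. Each begins by running $\mathcal L$ on historical samples to obtain its own predictor $p'$. Thus $p$ and $p'$ are independent and identically distributed.

On challenge $(i,o,p_i)$, the distinguisher $B_1$ outputs $o$ if $p'_i>p_i$, outputs $1-o$ if $p'_i<p_i$, and outputs $0$ otherwise. By (1), and then by exchanging $p$ and $p'$,
$$\mathbb E\,\Delta_{B_1}(p)=\mathbb E\langle p^*-p,\ \mathrm{sign}(p'-p)\rangle=\mathbb E\langle p'-p^*,\ \mathrm{sign}(p'-p)\rangle.$$
Averaging the last two expressions gives
$$\mathbb E\,\Delta_{B_1}(p)=\tfrac12\,\mathbb E\|p-p'\|_1.$$

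The distinguisher $B_2$ holds the code of $p'$, so it can run $A$ on $p'$. Using $O(1/\gamma^2)$ runs on historical samples, it estimates $\Delta_A(p')$ with expected absolute error at most $\gamma/2$. Let $\theta\in\{\pm1\}$ be the sign of the estimate. The sign can be wrong only when the error is at least $|\Delta_A(p')|$, so
$$\mathbb E[\theta\,\Delta_A(p')]\ge\mathbb E|\Delta_A(p')|-\gamma.$$
On its challenge, $B_2$ outputs $A(i,o;p')$, complemented if $\theta=-1$. By (1),
$$\mathbb E\,\Delta_{B_2}(p)=\mathbb E\big[\theta\,\langle p^*-p,\ \delta_A^{p'}\rangle\big]\ \ge\ \mathbb E|\Delta_A(p')|-\gamma-\mathbb E\|p-p'\|_1.$$

Let $B$ run $B_1$ with probability $1/2$, run $B_2$ with probability $1/4$, and otherwise output $0$. The distance terms cancel, leaving $4\,\mathbb E\,\Delta_B(p)\ge\mathbb E|\Delta_A(p)|-\gamma$. ∎

Suppose every sample-access distinguisher has negligible expected advantage against the output of $\mathcal L$. Since $\gamma$ is arbitrary, every code-access distinguisher then has negligible expected absolute advantage as well. This is Theorem 2.

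**Proprietary data.** The distinguisher $B$ uses as much data as the learner, and some such requirement is needed. Modify the Nature of Section 4 so that, with probability $1/N$ for a large polynomial $N$, it emits its key as the individual, with outcome $0$. Then $\lambda N$ samples suffice to learn $p_K$ with overwhelming probability. An oracle-access distinguisher with $m$ samples has advantage at most $m/N+\mathrm{negl}$. The code-access distinguisher keeps advantage $\Omega(1/L)$ against $p_K$, using a number of samples that does not depend on $N$.
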